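# Efficient and Sequential Estimation in the Random Coefficient Autoregressive Model with Both Distributions Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the second order stationary RCAR(1) model. The coefficient and the error are independent and nondegenerate, and their unknown distributions have moments of some order above four. We construct an asymptotically normal estimator of the mean, the autoregressive parameter and the two variances, and a sequential fixed-width interval with asymptotically valid coverage. No symmetry is assumed and no density is estimated.

The estimator attains the semiparametric information bound when both densities are smooth with power tails, and when both are normal. It is locally asymptotically minimax, over total variation neighbourhoods, in these cases and also under positivity, tail and Kesten conditions that allow any pair of normal mixture, Laplace or logistic densities. Under the same conditions, no sequential procedure with locally uniform coverage has a smaller local maximum expected sample size, to first order. The saving over the sample mean can exceed any given factor.

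## 1. Introduction

The number of observations needed to reach a given accuracy is proportional to the asymptotic variance of the estimator one has chosen. Consider, for instance, the first order random coefficient autoregressive (RCAR(1)) model

$$X_t-\mu=A_t(X_{t-1}-\mu)+\varepsilon_t, \tag{1.1}$$

where $A_t$ has mean $b$ and variance $\gamma$, and $\varepsilon_t$ has mean zero and variance $\sigma^2$. The interval $\bar X_n\pm d$ covers $\mu$ with probability close to $1-\alpha$ when $n$ is about

$$n_0=\frac{z_\alpha^2}{d^2}\,\frac{\sigma^2}{1-b^2-\gamma}\,\frac{1+b}{1-b},\qquad z_\alpha=\Phi^{-1}(1-\alpha/2). \tag{1.2}$$

As $n_0$ is unknown, one samples sequentially in the manner of Chow and Robbins (1965). See Sriram (1987) and Konev and Pergamenshchikov (1997) for autoregressions with fixed coefficients. Jacob (1998), the starting point of this paper, treats (1.1) by means of the sample mean and the least squares estimators.

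A stopping rule is usually called efficient if its expected value is asymptotic to $n_0$. This leaves open whether $n_0$ observations are needed at all. To decide that, one must find the best estimator of $\theta=(\mu,b,\gamma,\sigma^2)^\top$ when the distributions of $A_t$ and $\varepsilon_t$ are unknown.

The least squares, weighted least squares and quasi-likelihood estimators use only the first two conditional moments. See Nicholls and Quinn (1982), Schick (1996) and Aue, Horváth and Steinebach (2006). The closest earlier result is that of Koul and Schick (1996), who constructed an adaptive estimator of $b$ when both $A_t-b$ and $\varepsilon_t$ are symmetric. We know of no efficient estimator without symmetry. The difficulty is that $A_t$ and $\varepsilon_t$ cannot be recovered as residuals, and each transition law is a convolution of two unknown distributions.

We use an identity between triples of transitions which involves neither distribution. Its empirical version is subtracted from a least squares estimator as a control variate. The main work is to prove that, under condition (D1) or (D2) below, this one identity supplies all the information that least squares leaves unused, in the local minimax sense.

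The identity has the algebraic form of the Thomsen condition of measurement theory (Krantz et al., 1971). Approaching an information bound through many moment restrictions goes back to Chamberlain (1987), and the ridge treatment of a continuum of restrictions to Carrasco and Florens (2000). Müller, Schick and Wefelmeyer (2001) use control variates in constrained Markov chain models. Our sequential lower bound adapts the Bayes argument of Wolfowitz (1950).

The paper has five sections. Section 2 describes the model and the identity. The estimator is constructed in Section 3 and its efficiency is proved in Section 4. Section 5 deals with sequential interval estimation.

## 2. The Model and its Properties

We make the following assumptions on (1.1).

(a1) $\{A_t\}$ and $\{\varepsilon_t\}$ are independent sequences of iid random variables with distributions $F$ and $G$.

(a2) $E\varepsilon=0$, $\gamma>0$, $\sigma^2>0$ and $b^2+\gamma<1$.

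(a3) $F$ and $G$ have finite moments of some order greater than four.

Let $\mathcal P$ be the set of all such triples $P=(\mu,F,G)$. For $L\ge2$ let $\mathcal P_L$ be the subset on which

$$|\mu|,\ E|A|^{4+1/L},\ E|\varepsilon|^{4+1/L}\le L,\qquad \gamma,\ \sigma^2,\ 1-b^2-\gamma\ge 1/L .$$

These sets increase to $\mathcal P$, and each is compact under weak convergence. The neighbourhoods of $P\in\mathcal P_L$ are

$$\mathcal U_\epsilon=\{P'\in\mathcal P_L:\ |\mu'-\mu|+\|F'-F\|_{TV}+\|G'-G\|_{TV}<\epsilon\}.$$

We observe $X_0,\dots,X_n$ from the stationary solution

$$X_t-\mu=\sum_{j\ge0}A_t\cdots A_{t-j+1}\varepsilon_{t-j}.$$

Let $Z_t=(X_{t-1},X_t)$ have law $Q$, let $Q_n$ be the empirical law of $Z_1,\dots,Z_n$, and write $Qk=\int k\,dQ$. The series converges in mean square uniformly on $\mathcal P_L$, so $Q$ depends continuously on $P$ there.

Put $U=X_0-\mu$ and $Y=X_1-\mu$. We write $\pi$ for the law of $U$, and for its density when there is one. Since $U$ is a sum of two independent nondegenerate variables, $\pi$ has at least three support points. The letters $c,C$ denote positive constants, and $\langle y\rangle=(1+y^2)^{1/2}$.

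For the lower bounds, and only for them, we need one of the following conditions on densities $f,g$ of $F,G$.

**(D1)** For some $m>5$, $f,g\le C\langle y\rangle^{-m}$, and $E|A|^\kappa=1$ for some $\kappa\in(2,m-1)$. Moreover $f$ is bounded away from zero near the origin, and $g$ is bounded away from zero on bounded sets.

**(D2)** For some $m_1,m_2>5$, $f\asymp\langle y\rangle^{-m_1}$ and $g\asymp\langle y\rangle^{-m_2}$. Both are infinitely differentiable, with $|f^{(j)}|\le C_jf$ and $|g^{(j)}|\le C_jg$ for all $j$.

Given (a2), condition (D1) holds for every pair of positive continuous densities that decrease faster than all powers. Condition (D2) holds for Student densities with more than four degrees of freedom and for their finite location-scale mixtures.

The conditional characteristic function of $Y$ given $U=u$ is

$$\phi(u,t)=\varphi_F(tu)\varphi_G(t).$$

For a function $S(u,t)$ and real $\tau$ define, with indices taken modulo 3,

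$$\mathcal H_\tau[S](u_1,u_2,u_3,s)=\prod_{i=1}^3S\big(u_i,s(u_{i-1}-\tau)\big)-\prod_{i=1}^3S\big(u_i,s(u_{i+1}-\tau)\big).$$

**Lemma 2.1:** If $S(u,t)=a(t(u-\tau))e(t)$ for some functions $a$ and $e$, then $\mathcal H_\tau[S]=0$.

**Proof:** Both products equal $\prod_{i<j}a(s(u_i-\tau)(u_j-\tau))\prod_ie(s(u_i-\tau))$. ∎

Thus, if $Y_1,Y_2,Y_3$ are independent transitions from $u_1,u_2,u_3$, then whatever $F$ and $G$ may be,

$$u_3Y_1+u_1Y_2+u_2Y_3\ \overset{d}{=}\ u_2Y_1+u_3Y_2+u_1Y_3. \tag{2.1}$$

We also need a preliminary estimator. The conditional moments $M_j(x;\theta)=E(X_1^j\mid X_0=x)$ are

$$M_1=\mu+b(x-\mu),\qquad M_2=M_1^2+\gamma(x-\mu)^2+\sigma^2 .$$

Using least squares with weights $(1+X_{t-1}^2)^{-2}$, fit a linear function of $X_{t-1}$ to $X_t$ and a quadratic function of $X_{t-1}$ to $X_t^2$. Let $\tilde b$ be the slope of the line and $\tilde\mu$ its fixed point. Let $\tilde\gamma+\tilde b^2$ be the leading coefficient of the quadratic and $\tilde\sigma^2+\tilde\mu^2$ its value at $\tilde\mu$.

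Then $\tilde\theta=\Theta(Q_nq)$, where $q(x,y)$ is the vector of the functions $x^iy^j(1+x^2)^{-2}$ with $i+j\le4$ and $j\le2$. The map $\Theta$ is smooth near the compact set $\{Qq:P\in\mathcal P_L\}$. The influence function of $\tilde\theta$ is

$$\tilde\psi=\Theta'(Qq)(q-Qq).$$

The map $\Theta$ returns $\theta$ whenever the conditional moments are $M_j(\cdot\,;\theta)$, regardless of the marginal law of $X_0$. Differentiating with respect to the marginal law gives $E(\tilde\psi\mid X_0)=0$. Differentiating with respect to $\theta$ gives, for $r\in L^2(Q)$ with $E(r\mid X_0)=0$,

$$E(rX_1^j\mid X_0)=\nabla_\theta M_j\cdot\dot\theta\quad(j=1,2)\qquad\Longrightarrow\qquad E(r\tilde\psi)=\dot\theta. \tag{2.2}$$

The first two coordinates of the conclusion need only the hypothesis for $j=1$.

## 3. Point Estimation of the Parameters

Let $\mathbb H$ be the space of complex functions of $(s,\omega)\in\mathbb R\times\mathbb R^3$ that are square integrable for the standard normal law. We regard it as a real Hilbert space. For $z_i=(x_i,y_i)$, $x=(x_1,x_2,x_3)$ and $u_i=x_i-\nu$, define $h_\nu(z_1,z_2,z_3)\in\mathbb H$ by

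$$h_\nu=e^{-|x|^2+i\omega\cdot x}\Big\{e^{is(u_3y_1+u_1y_2+u_2y_3)}-e^{is(u_2y_1+u_3y_2+u_1y_3)}\Big\}.$$

Put $H(\nu)=Q^3h_\nu$ and $H_n(\nu)=Q_n^3h_\nu$. For a kernel $k$, let $k^{(1)}(z)$ be the sum of the functions obtained by setting one argument equal to $z$ and integrating the others against $Q$. Define

$$\zeta=h_\mu^{(1)}+H'(\mu)\tilde\psi_1 .$$

By (2.1), $H(\mu)=0$ and $E(\zeta\mid X_0)=0$. With $\Omega=Q(\zeta\otimes\zeta)$, $\Gamma=Q(\tilde\psi\otimes\zeta)$ and $\lambda>0$, put

$$\psi_\lambda=\tilde\psi-\Gamma(\Omega+\lambda)^{-1}\zeta,\qquad V_\lambda=Q(\psi_\lambda\psi_\lambda^\top).$$

Let $\hat\Gamma,\hat\Omega,\hat V_{n,\lambda}$ be obtained by replacing $Q$ by $Q_n$ and $\mu$ by $\tilde\mu$ throughout these definitions. The proposed estimator is

$$\hat\theta_{n,\lambda}=\tilde\theta-\hat\Gamma(\hat\Omega+\lambda)^{-1}H_n(\tilde\mu),\qquad \hat\theta_n=\hat\theta_{n,1/\log n}. \tag{3.1}$$

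All estimates are set to zero if $\Theta(Q_nq)$ is undefined. Inner products of values of $h_\nu$ are explicit Gaussian integrals, and $\hat\Omega$ has rank at most $n$. So (3.1) needs only finite sums and a linear system of order $n$.

Let $\mathcal N$ be the closure in $L^2(Q)$ of $\{(k,\zeta)_{\mathbb H}:k\in\mathbb H\}$. Let $\psi$ be the coordinatewise projection of $\tilde\psi$ on $\mathcal N^\perp$, and put

$$V=V(P)=Q(\psi\psi^\top).$$

Fix $\mathbf c\in\mathbb R^4$ and write $\vartheta=\mathbf c^\top\theta$, $v=\mathbf c^\top V\mathbf c$ and $v_\lambda=\mathbf c^\top V_\lambda\mathbf c$. Let $\Lambda(x)$ be a bounded continuous nondecreasing function of $|x|$, and let $\xi$ be standard normal. The properties of the estimator are collected in the next theorem.

**Theorem 3.1:** For every $L$ and every $P\in\mathcal P_L$,

i. $\hat\theta_n-\theta=Q_n\psi+o_P(n^{-1/2})$, and $\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N(0,V)$;

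ii. $v_\lambda\downarrow v$ as $\lambda\downarrow0$, each $v_\lambda$ is continuous on $\mathcal P_L$, and $v$ is upper semicontinuous on $\mathcal P_L$;

iii. $\displaystyle\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_{P'\in\mathcal U_\epsilon}E_{P'}\Lambda\big(\sqrt n(\mathbf c^\top\hat\theta_n-\vartheta(P'))\big)\le E\Lambda\big(\sqrt{v(P)}\,\xi\big)$.

Two lemmas are required. Write $R_n\prec r_n$ if for every $\eta_1>0$ there are $\eta_2>0$ and $C$ such that $P(\|R_n\|>n^{\eta_1}r_n)\le Cn^{-\eta_2}$ throughout $\mathcal P_L$. This relation respects sums and products.

Call a kernel *tame* if $\|k(z)-k(z')\|\le C(1+|z|+|z'|)^C|z-z'|$. Let $\bar q(x,y)=1+y^2/(1+x^2)$. Since $\bar q(Z_1)\le C(1+A_1^2+\varepsilon_1^2)$, its moment of order $2+1/(2L)$ is bounded on $\mathcal P_L$.

**Lemma 3.1:** Let $k$ be a tame Hilbert space valued kernel of order $p$ with $\|k\|\le C\sum_i\bar q(z_i)$, the constants being uniform on $\mathcal P_L$. Then $Q_n^pk-Q^pk\prec n^{-1/2}$. If $k^{(1)}$ is also tame, then

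$$Q_n^pk-Q^pk-(Q_n-Q)k^{(1)}\prec n^{-1}.$$

Further, $(Q_n-Q)qq^\top\prec n^{-c}$ for some $c>0$.

**Proof:** Let $D=\lceil\log^2n\rceil$. For each $t$ construct $Z_t^*$ by restarting (1.1) at time $t-D$ from a fresh independent draw from the stationary law. Then $Z_t^*$ has law $Q$ and is independent of $\{Z_{t'}^*:|t'-t|\ge D\}$. Also $E|Z_t-Z_t^*|^2\le C(1-1/L)^D$.

Outside an event of probability $O(1/n)$, all $|Z_t|$ and $|Z_t^*|$ are at most $n$, and all $|Z_t-Z_t^*|$ are at most $(1-1/L)^{D/4}$. On this event, replacing $Z_t$ by $Z_t^*$ changes the average of a tame kernel by less than any power of $1/n$. We make this replacement.

Expand $Q_n^p=(Q+(Q_n-Q))^p$. A term with $j\ge1$ factors $Q_n-Q$ has the form $n^{-j}\sum k_j(Z^*_{t_1},\dots,Z^*_{t_j})$, where $k_j$ integrates to zero in each argument. Its squared norm is a sum over $2j$ indices. The expectations of the summands are bounded, and they vanish if one index is at distance at least $D$ from all the others. At most $Cn^jD^{2j}$ tuples remain. Hence the term is $\prec n^{-j/2}$, which gives the first two assertions.

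For the last assertion, split the sum into $D$ sums of independent variables and apply the von Bahr–Esseen inequality with exponent $1+1/(4L)$. ∎

**Lemma 3.2:** There are $\eta>0$ and $C$, depending only on $L$, such that with probability at least $1-Cn^{-\eta}$, simultaneously for all $\lambda\in[1/\log n,1]$,

$$|\hat\theta_{n,\lambda}-\theta-Q_n\psi_\lambda|\le n^{-1/2-\eta},\qquad |\hat V_{n,\lambda}-V_\lambda|+|Q_n\psi_\lambda\psi_\lambda^\top-V_\lambda|\le n^{-\eta}.$$

**Proof:** The kernel $h_\nu$ is bounded, and $\partial_\nu h_\nu=-is(y_1+y_2+y_3)h_\nu$. So its first two derivatives in $\nu$ have norm at most $C\sum\bar q(z_i)$. The kernels $q$, $h_\mu$, $h_\mu^{(1)}$ and $\partial_\nu h_\mu$ are tame. Lemma 3.1 and Taylor's formula give

$$\tilde\theta-\theta-Q_n\tilde\psi\prec n^{-1},\qquad H_n(\tilde\mu)-Q_n\zeta\prec n^{-1},\qquad Q_n\zeta\prec n^{-1/2}. \tag{3.2}$$

Let $\bar h$ be the version of $h^{(1)}_\mu$ computed with $Q_n$ in place of $Q$. Then $Q_n\|\bar h-h_\mu^{(1)}\|^2=Q_n^5k$ for a bounded tame kernel with $Q^5k=0$, so it is $\prec n^{-1/2}$. Changing $\mu$ to $\tilde\mu$ moves $\bar h$ by at most $C|\tilde\mu-\mu|(Q_n\bar q^2)^{1/2}$ in $L^2(Q_n)$. The errors of $H_n'(\tilde\mu)$, $Q_nq$ and $\Theta'(Q_nq)$ are $\prec n^{-1/2}$. Thus the estimates of $\zeta$ and $\tilde\psi$ have $L^2(Q_n)$ errors $\prec n^{-1/4}$.

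Now apply Lemma 3.1 to $h_\mu^{(1)}\otimes h_\mu^{(1)}$, $q\otimes h_\mu^{(1)}$ and $qq^\top$. It shows that the empirical second moments of $(\tilde\psi,\zeta)$, and hence those of its estimate, have errors $\prec n^{-c}$. By the resolvent identity,

$$\sup_{1/\log n\le\lambda\le1}\|\hat\Gamma(\hat\Omega+\lambda)^{-1}-\Gamma(\Omega+\lambda)^{-1}\|\prec n^{-c}.$$

Together with (3.2) this proves the lemma. ∎

**Proof of Theorem 3.1**

Let $\mathcal K$ be the nonnegative operator on $L^2(Q)$ with kernel $(\zeta(z),\zeta(z'))_{\mathbb H}$. Its null space is $\mathcal N^\perp$, and $\psi_\lambda=\lambda(\mathcal K+\lambda)^{-1}\tilde\psi$. By the spectral theorem, $\psi_\lambda\to\psi$ in $L^2(Q)$ and $v_\lambda\downarrow v$.

Along a convergent sequence in $\mathcal P_L$, the laws $Q$ converge weakly. The functions $\tilde\psi$ and $\zeta$ converge locally uniformly, and their squares are uniformly integrable. Hence $v_\lambda$ is continuous, and (ii) follows.

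Both $\psi_\lambda(Z_t)$ and $\psi(Z_t)$ are stationary ergodic martingale differences. Thus $nE|Q_n(\psi_\lambda-\psi)|^2=Q|\psi_\lambda-\psi|^2\to0$. Lemma 3.2 and the martingale central limit theorem give (i).

For (iii), take any sequence $P_n\in\mathcal P_L$ and $\lambda=1/\log n$. We have

$$Q|\psi_\lambda|^{2+1/(2L)}\le C\lambda^{-3}, \tag{3.3}$$

so Lyapunov's condition holds, and Lemma 3.2 controls the sum of squares. By the central limit theorem for martingale arrays (Hall and Heyde, 1980, Theorem 3.2), the normalised error tends in law to $N(0,w)$ along every subsequence on which $v_\lambda(P_n)\to w$. If $P_n\in\mathcal U_\epsilon$, then $w\le\sup_{\mathcal U_\epsilon}v_{\lambda_0}$ for each fixed $\lambda_0>0$. Let $\epsilon\to0$ and then $\lambda_0\to0$. ∎

## 4. Efficiency of the Estimator

We first recall the information bound. Suppose $G$ has a positive density $g$ with finite Fisher information for location. A *regular path* through $P$ is

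$$P_\tau=\big(\mu+\tau\dot\mu,\ (1+\tau\ell_F)F,\ (1+\tau\ell_G)G\big),$$

where $\ell_F,\ell_G$ are bounded and $E\ell_F(A)=E\ell_G(\varepsilon)=E\varepsilon\ell_G(\varepsilon)=0$. Let $\dot\theta$ be the derivative of $\theta(P_\tau)$ at zero.

Under $P_\tau$, $X_1$ is a fixed function of $X_0$ and the pair $(A,\varepsilon+\tau\dot\mu(1-A))$. The law of this pair is differentiable in quadratic mean. Measurable maps preserve such differentiability (Le Cam and Yang, 1988) and contract Hellinger distance. So the transition law is differentiable in quadratic mean, with score

$$\ell=E\big[\ell_F(A)+\ell_G(\varepsilon)-\dot\mu(1-A)(g'/g)(\varepsilon)\,\big|\,X_0,X_1\big]. \tag{4.1}$$

The stationary law is continuous in total variation along the path, because $G$ has a density. The standard theorem for ergodic Markov chains (Roussas, 1972) therefore gives local asymptotic normality: for bounded $h_n$,

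$$\log\frac{dP_{h_n/\sqrt n}}{dP}(X_0,\dots,X_n)=h_n\sqrt n\,Q_n\ell-\tfrac12h_n^2\,Q\ell^2+o_P(1). \tag{4.2}$$

The tangent space $\mathcal T$ is the closure of the set of scores (4.1). The information bound for $\vartheta$ is

$$\mathcal B(P)=\sup\ (\mathbf c^\top\dot\theta)^2/Q\ell^2,$$

the supremum being over regular paths, with $0/0=0$. By approximation, neither $\mathcal T$ nor $\mathcal B$ changes if $\ell_F$ and $\ell_G$ are only required to be square integrable. The following theorem is the main result of the paper.

**Theorem 4.1:** Let $P\in\mathcal P$.

i. Wherever $\mathcal B$ is defined, $Q(\ell\psi)=\dot\theta$ for every regular path, and $\mathcal B\le v$.

ii. If (D2) holds, or if $F$ and $G$ are both normal, then $\mathcal B(P)=v(P)$ for every $\mathbf c$. Thus $\hat\theta_n$ is semiparametrically efficient at $P$. In the normal case $V$ is the inverse Fisher information of the normal model.

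iii. If (D1) or (D2) holds and $L$ is large enough, then $\lim_{\epsilon\to0}\sup_{\mathcal U_\epsilon}\mathcal B=v(P)$. Moreover, for all estimators $\hat\vartheta_n$ and all $\epsilon>0$,
$$\liminf_{n\to\infty}\sup_{P'\in\mathcal U_\epsilon}E_{P'}\Lambda\big(\sqrt n(\hat\vartheta_n-\vartheta(P'))\big)\ge E\Lambda\big(\sqrt{v(P)}\,\xi\big).$$

iv. For each $\theta$ allowed by (a2), the infimum of $V_{11}$ over the models with this $\theta$ that satisfy (D1) is zero.

We prove five lemmas first. For $r\in L^2(Q)$ with $E(r\mid X_0)=0$, regarded as a function of $(U,Y)$, put

$$R(u,t)=E(re^{itY}\mid U=u),\qquad I(u)=E(r^2\mid U=u),$$

$$\dot\theta=(\dot\mu,\dot b,\dot\gamma,\dot\sigma^2)^\top=E(r\tilde\psi).$$

If $\mu$ is changed to $\mu+\tau$, with $U$ and $Y$ still centred at $\mu$, then $\phi$ becomes $\phi_\tau(u,t)=e^{it\tau}\varphi_F(t(u-\tau))\varphi_G(t)$. Its derivative at $\tau=0$ is

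$$\dot\phi(u,t)=it\,E\big[(1-A)e^{it(Au+\varepsilon)}\big].$$

Finally, let $\mathcal L[S]$ be the derivative of $\mathcal H_0[\phi+\tau S]$ at $\tau=0$.

**Lemma 4.1:** We have $r\perp\mathcal N$ if and only if, for $\pi^3$-almost every $(u_1,u_2,u_3)$, $\mathcal L[R-\dot\mu\dot\phi]=0$ for all $s$.

**Proof:** Given $x_i=\mu+u_i$, the conditional mean of $h_{\mu+\tau}$ under $Q^3$ is

$$e^{-|x|^2+i\omega\cdot x}\,e^{is\mu\sum(u_i-\tau)}\,\mathcal H_\tau[\phi].$$

Lemma 2.1 gives $\mathcal H_\tau[\phi_\tau]=0$ for all $\tau$. Hence $\mathcal H_0[\phi]=0$ and $\partial_\tau\mathcal H_\tau[\phi]|_{\tau=0}=-\mathcal L[\dot\phi]$. It follows that

$$E(r\zeta)(s,\omega)=\int e^{-|x|^2+i\omega\cdot x}\,e^{is\mu\sum u_i}\,\mathcal L[R-\dot\mu\dot\phi]\,d\pi^3 .$$

This is continuous in $(s,\omega)$, and $r\perp\mathcal N$ means that it vanishes. Apply the uniqueness of Fourier transforms in $\omega$ for each rational $s$, and then continuity in $s$. ∎

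Let $p_u$ denote the density of $Au+\varepsilon$.

**Lemma 4.2:** Suppose $f,g\le C_0\langle y\rangle^{-m}$ with $m>5$.

1. $p_u(y)\le C\langle u\rangle^{-1}\langle y/\langle u\rangle\rangle^{-m}$, where $C$ depends only on $C_0$ and $m$.
2. Suppose $2<\kappa<m-1$, $E|A|^\kappa\le1$ and $\max(EA^2,E|A|^{\kappa-1})\le1-c_1$ with $c_1>0$. Then $\pi(y)\le C\langle y\rangle^{-\kappa-1}$, where $C$ depends only on $C_0,m,\kappa,c_1$.
3. Under (D1), $\pi(y)\ge c\langle y\rangle^{-\kappa-1}$. Under (D2), $\pi\ge cg$.

**Proof:** We have $(Au+\varepsilon)/\langle u\rangle=a_1A+a_2\varepsilon$ with $a_1^2+a_2^2=1$. The summand with the larger coefficient has a bounded density, and hence so has the sum. If the sum equals $y$ with $|y|\ge1$, one summand has modulus at least $|y|/2$, and its density there is at most $C|y|^{-m}$. This proves (1).

For (2), fix $x>0$ and put $J(y)=\min(|y|^\kappa,x^{\kappa-2}y^2)$. Then

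$$EJ(Ay)\le J(y)-c_1x^\kappa1_{\{|y|\ge x\}},\qquad J(y+e)-J(y)\le\kappa|e|(|y|+|e|)^{\kappa-1}.$$

Since $EJ(AU+\varepsilon)=EJ(U)<\infty$, we get

$$c_1x^\kappa P(|U|\ge x)\le\kappa E\big[|\varepsilon|(|AU|+|\varepsilon|)^{\kappa-1}\big].$$

The right side is bounded, because $\|U\|_{\kappa-1}\le\|\varepsilon\|_{\kappa-1}/(1-\|A\|_{\kappa-1})$. By (1), $\pi$ is bounded, and for $|y|\ge1$

$$\pi(y)=Ep_U(y)\le C|y|^{-1}E\min\{1,(\langle U\rangle/|y|)^{m-1}\}\le C|y|^{-\kappa-1}.$$

For (3), the formula $\pi(y)=Eg(y-AU)$ settles (D2), and also bounded $y$ under (D1). For large $y$ we use Theorem 4.1 of Goldie (1991). It states that $x^\kappa P(|U|>x)$ has a finite positive limit if $E|A|^\kappa=1$, $E|A|^\kappa\log^+|A|<\infty$, $E|\varepsilon|^\kappa<\infty$, $\log|A|$ is nonarithmetic and the recursion has no almost sure fixed point. All of this holds under (D1).

Choose $K$ so that $f\ge c$ on $[-2/K,2/K]$. For $|y|\ge1$ and $K|y|\le|u|\le2K|y|$,

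$$p_u(y)=|u|^{-1}Ef((y-\varepsilon)/u)\ge c/|y|.$$

Integrating over these $u$ finishes the proof. ∎

The next lemma solves the linearised identity on any bounded range of frequencies.

**Lemma 4.3:** Assume (D1), or assume (D2) and put $m=\min(m_1,m_2)$. Let $r\perp\mathcal N$. For every $T\ge1$ there are real functions $\dot f,\dot g$, with Fourier transforms $a,e$, such that $\int(\dot f^2+\dot g^2)\langle y\rangle^mdy\le CT^C$ and, for almost every $u$,

$$R(u,t)=\dot\mu\dot\phi(u,t)+a(tu)\varphi_G(t)+\varphi_F(tu)e(t)\qquad(|t|,|tu|\le T). \tag{4.3}$$

Here $C$ does not depend on $T$. Moreover,

$$\int\dot f=\int\dot g=\int y\dot g=0,\quad \int y\dot f=\dot b,\quad\int(y^2-2by)\dot f=\dot\gamma,\quad\int y^2\dot g=\dot\sigma^2, \tag{4.4}$$

and $E(rX_1^j\mid X_0)=\nabla_\theta M_j\cdot\dot\theta$ for $j=1,2$.

**Proof:** Put $S=R-\dot\mu\dot\phi$, and $\bar S=S/\phi$ where $\phi\ne0$. Note that $S(u,0)=0$. Fix $c_0\in(0,1]$ with $|\varphi_F|,|\varphi_G|\ge1/2$ on $[-c_0,c_0]$. By Lemma 4.1, Lemma 4.2(3) and Markov's inequality we can choose

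$$u_2\in[c_0/(4T),\,c_0/(2T)],\qquad u_3\in[2T/c_0,\,4T/c_0]$$

so that $I(u_2)+I(u_3)\le CT^C$ and $\mathcal L[S](u,u_2,u_3,\cdot)=0$ for almost every $u$. Put $\varrho=u_2/u_3$, so that $\varrho T\le c_0/4$.

Let $|t|,|tu|\le T$ and take $s=t/u_3$. The first product in $\mathcal H_0$ involves the points $(u,t)$, $(u_2,tu/u_3)$ and $(u_3,\varrho t)$. The second involves $(u,\varrho t)$, $(u_2,t)$ and $(u_3,tu/u_3)$. Divide the equation $\mathcal L[S]=0$ by the nonzero number

$$\varphi_F(\varrho tu)\,\varphi_G(tu/u_3)\,\varphi_F(u_2t)\,\varphi_G(\varrho t).$$

The result is

$$S(u,t)=a_0(tu)\varphi_G(t)+\varphi_F(tu)e_0(t)+\phi(u,t)\bar S(u,\varrho t), \tag{4.5}$$

where

$$a_0(s)=\frac{S(u_3,s/u_3)}{\varphi_G(s/u_3)}-\varphi_F(s)\bar S(u_2,s/u_3),\qquad e_0(t)=\frac{S(u_2,t)}{\varphi_F(u_2t)}-\varphi_G(t)\bar S(u_3,\varrho t).$$

Apply (4.5) again at $\varrho t,\varrho^2t,\dots$, where $\phi$ does not vanish. Since $\bar S(u,\varrho^jt)\to0$, we obtain (4.3) with

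$$a=a_0+\varphi_F\sum_{j\ge1}\frac{a_0}{\varphi_F}(\varrho^j\,\cdot),\qquad e=e_0+\varphi_G\sum_{j\ge1}\frac{e_0}{\varphi_G}(\varrho^j\,\cdot), \tag{4.6}$$

provided the series converge. We now prove this, together with the norm bound.

Let $\mathcal A$ be the Sobolev space $H^{m/2}(\mathbb R)$, which consists of the Fourier transforms of $L^2(\langle y\rangle^mdy)$. It is an algebra containing $\varphi_F,\varphi_F'$ and $\varphi_G$. It also contains functions equal to $1/\varphi_F$ and $1/\varphi_G$ on $[-c_0,c_0]$, since smooth functions vanishing at zero operate on it. Dilation by $\beta>0$ has norm at most $(\beta+1/\beta)^m$.

By Lemma 4.2(1), $\|R(u,\cdot)\|_{\mathcal A}^2\le C\langle u\rangle^mI(u)$. Hence $a_0$ and $e_0$ on $[-T,T]$, and $a_0/\varphi_F$ and $e_0/\varphi_G$ on $[-c_0,c_0]$, are restrictions of elements of $\mathcal A$ of norm at most $CT^C$. All four vanish at zero.

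Let $\chi$ be a fixed smooth cutoff equal to one on $[-1,1]$. If $k(0)=0$, then $\|\chi k\|_{\mathcal A}\le C\|k'\|_{H^{m/2-1}}$, as one sees by splitting $k$ into low and high frequencies. By scaling,

$$\|\chi\,k(\beta\,\cdot)\|_{\mathcal A}\le C\beta^{1/2}\|k\|_{\mathcal A}\qquad(0<\beta\le1).$$

Take $\beta=\varrho^jT\le4^{-j}$. It follows that the series in (4.6), multiplied by $\chi(\cdot/T)$, converge in $\mathcal A$ with norm at most $CT^C$. This extends $a$ and $e$ from $[-T,T]$ to elements of $\mathcal A$. As $S(u,-t)=\overline{S(u,t)}$, we may replace them by their Hermitian parts. Then $\dot f$ and $\dot g$ are real and have integral zero.

Since $m>5$, $\dot f$ and $\dot g$ have two absolute moments. Differentiating (4.3) at $t=0$ gives

$$E(rY\mid U=u)=\dot\mu(1-b)+u\int y\dot f+\int y\dot g .$$

The first two coordinates of (2.2) now give $\dot\mu=\dot\mu+(1-b)^{-1}\int y\dot g$ and $\dot b=\int y\dot f$. In particular $\int y\dot g=0$.

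The right side of (4.3) is the derivative of $\phi$ along the signed path $(\mu+\tau\dot\mu,f+\tau\dot f,g+\tau\dot g)$, whose errors have mean zero. So $E(rX_1^j\mid X_0)$ is the derivative of $M_j$ along this path for $j=1,2$. The remaining assertions follow from (2.2). ∎

The functions $\dot f,\dot g$ depend on $T$ and need not define a path through $P$. After smoothing they do define one through a nearby model.

**Lemma 4.4:** Assume (D1) and let $r\perp\mathcal N$. There are models $P_\delta\to P$ in total variation, as $\delta\to0$, and scores $\ell_\delta$ of the form (4.1) at $P_\delta$ with square integrable $\ell_F,\ell_G$, such that

$$\dot\theta_\delta\to\dot\theta,\qquad\limsup_{\delta\to0}E_{P_\delta}\ell_\delta^2\le Qr^2 .$$

For large $L$ and small $\delta$, $P_\delta$ satisfies the inequalities defining $\mathcal P_L$ strictly.

**Proof:** Let $k$ be the convolution of the density proportional to $\langle y\rangle^{-m}$ with an even Schwartz density whose characteristic function vanishes outside $[-1,1]$. Then $k\asymp\langle y\rangle^{-m}$, $|k'|\le Ck$, and $\varphi_k$ vanishes outside $[-1,1]$. Write $k_\delta=\delta^{-1}k(\cdot/\delta)$.

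Let $W_1,W_2$ be independent with density $k$ and independent of $(A,\varepsilon)$. Put $w=\|W_1\|_\kappa$ and $\rho=(1+\delta w)^{-1}$. Let $P_\delta$ have mean $\mu$, and coefficient and error

$$A_\delta=\rho(A+\delta W_1),\qquad\varepsilon_\delta=\varepsilon+\delta W_2 .$$

Then $P_\delta\to P$ in total variation, and the last assertion holds because $m>5$. By Minkowski's inequality, $E|A_\delta|^\kappa\le1$.

Apply Lemma 4.3 with $T=1/\delta$. In (4.1) use $\dot\mu/\rho$ in place of $\dot\mu$, together with

$$\ell_F=\frac{\dot f*k_\delta}{f*k_\delta}(A+\delta W_1),\qquad\ell_G=\frac{\dot g*k_\delta}{g*k_\delta}(\varepsilon_\delta).$$

These are square integrable, since the numerators lie in $L^2(\langle y\rangle^mdy)$ and the denominators exceed $c_\delta\langle y\rangle^{-m}$. By (4.4) they satisfy the constraints, and

$$\dot\theta_\delta=(\dot\mu/\rho,\ \rho\dot b,\ \rho^2\dot\gamma,\ \dot\sigma^2)^\top\to\dot\theta.$$

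Fix $u$, and put $u'=\rho u$ and $Y'=Au'+\varepsilon$. The transition from $u$ under $P_\delta$ is $Y_\delta=Y'+\delta(W_1u'+W_2)$. We have $\rho^{-1}(1-A_\delta)=1-A+\delta(w-W_1)$. Integration by parts in $W_2$ gives

$$\dot\mu\,it\delta\,E[(w-W_1)e^{itY_\delta}]=E[\Xi e^{itY_\delta}],\qquad\Xi=\dot\mu(W_1-w)(k'/k)(W_2).$$

The factor $\varphi_k(\delta tu')\varphi_k(\delta t)$ vanishes wherever (4.3) is unavailable at $(u',t)$. Therefore, for almost every $u$ and all $t$,

$$E(\ell_\delta e^{itY_\delta}\mid U=u)=R(u',t)\varphi_k(\delta tu')\varphi_k(\delta t)+E[\Xi e^{itY_\delta}].$$

That is, $\ell_\delta=E[r(u',Y')+\Xi\mid Y_\delta]$. By Jensen's inequality,

$$\|\ell_\delta\|_2\le\Big(\int I(\rho u)\pi_\delta(du)\Big)^{1/2}+\|E(\Xi\mid U,Y_\delta)\|_2, \tag{4.7}$$

where $\pi_\delta$ is the law of $U$ under $P_\delta$.

Translation is continuous in $L^1$, so the law of $(W_1,W_2,Y_\delta)$ approaches a product law in total variation, uniformly for bounded $u$. The variable $\Xi$ is square integrable with mean zero, and the laws $\pi_\delta$ are tight. Truncating $\Xi$ shows that the second term in (4.7) tends to zero.

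By Lemma 4.2(1), the densities of $A_\delta$ and $\varepsilon_\delta$ are at most $C\langle y\rangle^{-m}$, uniformly for small $\delta$. Also $EA_\delta^2\to EA^2<1$ and $E|A_\delta|^{\kappa-1}\to E|A|^{\kappa-1}<1$. Parts (2) and (3) of that lemma show that the law of $\rho U$ under $P_\delta$ is at most $C\pi$. This law converges weakly to $\pi$. Approximating $I$ in $L^1(\pi)$ by bounded continuous functions, we get $\int I(\rho u)\pi_\delta(du)\to\int I\,d\pi=Qr^2$. ∎

Under (D2) the model need not be moved.

**Lemma 4.5:** Under (D2), every $r\perp\mathcal N$ with $E(r\mid X_0)=0$ belongs to $\mathcal T$.

**Proof:** The score for $\mu$ has conditional Fourier transform $\dot\phi$. Subtract $\dot\mu$ times this score from $r$ and call the result $r_0$. It suffices to show that $r_0\in\mathcal T$.

Write $k_u=|u|^{-1}k(\cdot/u)$, so that $p_u=f_u*g$, and put $\|k\|_w^2=\int k^2/w$. The Cauchy–Schwarz inequality gives

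$$\|k*l\|_{w*w'}\le\|k\|_w\|l\|_{w'},\qquad \|k*l\|_w^2\le C\|l\|_{L^1}\|k\|_w^2\ \text{ if }|l|*w\le Cw. \tag{4.8}$$

Suppose first that $m_1\ge m_2$. For $u$ in a bounded set we have $g_u*g\le Cp_u$, and hence

$$\|k_u*l\|_{p_u}\le C\|k\|_g\|l\|_g. \tag{4.9}$$

Let $K$ be a real even Schwartz function whose Fourier transform is one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For $\delta\le1$ we have $|K_\delta|*f\le Cf$, $|K_\delta|*g\le Cg$ and $g*g\le Cg$. By (4.8), convolutions with $K_{\delta u}$, $K_\delta$ and $g$ are bounded for $\|\cdot\|_{p_u}$, uniformly in $u$ and $\delta$. The first two tend strongly to the identity as $\delta\to0$. Since all moments of $K$ of positive order vanish, Taylor's formula gives

$$\|f-f*K_\delta\|_f+\|g-g*K_\delta\|_g=O(\delta^j)\quad\text{for every }j. \tag{4.10}$$

Apply Lemma 4.3 with $T=1/\delta$, and put $\bar f=\dot f*K_\delta$ and $\bar g=\dot g*K_\delta$. Then $\|\bar f\|_g+\|\bar g\|_g\le C\delta^{-C}$, and (4.3) yields

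$$\bar f_u*g+f_u*\bar g=(r_0p_u)*K_{\delta u}*K_\delta+\bar f_u*(g-g*K_\delta)+(f-f*K_\delta)_u*\bar g .$$

Measure these functions by the norm $(\int\|\cdot\|_{p_u}^2\pi(du))^{1/2}$, which is the $L^2(Q)$ norm after division by $p_u$. The first term on the right tends to $r_0p_u$ by dominated convergence. The third tends to zero by (4.8) and (4.10). The second vanishes for $|u|\ge2$, because the product of the two Fourier transforms is zero. For $|u|\le2$ it tends to zero by (4.9) and (4.10).

Since $\|\bar g\|_g<\infty$, the function $(f_u*\bar g)/p_u$ lies in $\mathcal T$. Thus $(\bar f_u*g)/p_u\in L^2(Q)$, and it remains to show that it lies in $\mathcal T$ for fixed $\delta$.

As $\bar f=\bar f*K_{\delta/2}$, we have $\bar f_u-\bar f_u*g=\bar f_u*l$ with $l=K_{\delta u/2}-K_{\delta u/2}*g$. Here $|l|*p_u\le Cp_u$, and $\|l\|_{L^1}\to0$ as $|u|\to\infty$. The norm $\|\bar f_u\|_{p_u}$ is finite because $p_u\ge c_ug$. So (4.8) gives, for some $u_0$,

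$$\|\bar f_u\|_{p_u}\le2\|\bar f_u*g\|_{p_u}\qquad(|u|\ge u_0).$$

Let $k=\bar f1_{\{|y|>x\}}$ and let $x\to\infty$. For $|u|\ge u_0$ we have $\|k_u*g\|_{p_u}\le C\|k_u\|_{p_u}\to0$, and the last display provides a square integrable majorant. For $|u|\le u_0$, (4.9) gives $\|k_u*g\|_{p_u}\le C\|k\|_g\to0$. Finally, $(\bar f-k)/f$ is bounded and its mean tends to zero, so after centring it is an admissible $\ell_F$. This proves the lemma when $m_1\ge m_2$.

If $m_1<m_2$, write $Y/u=A+\varepsilon/u$ and interchange $f$ with $g$ and $u$ with $1/u$. This is allowed because, given Lemma 4.3, the argument used no property of $\pi$. After truncation the constraint $E\varepsilon\ell_G=0$ is restored by subtracting a multiple of $\varepsilon$ that tends to zero. ∎

**Proof of Theorem 4.1**

For the score of a regular path, $R$ is the derivative of $\phi$ along the path. It therefore has the form (4.3) for all $t$, and (2.2) gives $Q(\ell\tilde\psi)=\dot\theta$. By Lemma 2.1, $\mathcal L[R-\dot\mu\dot\phi]=0$, so $\ell\perp\mathcal N$ by Lemma 4.1. Hence $Q(\ell\psi)=\dot\theta$, and the Cauchy–Schwarz inequality gives (i).

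From now on let $r=\mathbf c^\top\psi$. Then $r\perp\mathcal N$, $\dot\theta=V\mathbf c$ and $\mathbf c^\top\dot\theta=Qr^2=v$. In proving the lower bounds we may assume $v>0$.

Under (D2), Lemma 4.5 gives scores $\ell_j\to r$. By (i), their ratios $(Q\ell_jr)^2/Q\ell_j^2$ are at most $\mathcal B$, and they tend to $v$.

In the normal case (D1) holds. Let $\ell\in\mathcal T$ be the score of the normal model in the direction $\dot\theta$. It is quadratic in $X_1$. By Lemma 4.3, $r-\ell$ is conditionally orthogonal to $1$, $X_1$ and $X_1^2$. So $Q\ell^2\le Qr^2$, and the information bound of the normal model is at least $v$. That bound is at most $\mathcal B\le v$. This proves (ii).

Under (D1), Lemma 4.4 gives $\liminf_{\delta\to0}\mathcal B(P_\delta)\ge v$. Thus, under (D1) or (D2) and for large $L$, we have the following fact.

(∗) Every $\mathcal U_\epsilon$ contains regular paths, for $\tau$ near zero, with $(\mathbf c^\top\dot\theta)^2/E\ell^2$ above any given number less than $v(P)$.

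Together with (i) and upper semicontinuity, (∗) gives the first assertion of (iii). Along a path satisfying (4.2), Hájek's local asymptotic minimax theorem bounds the maximum risk below by the risk of a centred normal variable with variance $(\mathbf c^\top\dot\theta)^2/E\ell^2$ (Ibragimov and Has'minskii, 1981, Chapter II). This gives the second assertion.

For (iv), first let $F$ and $G$ be two-point laws with the given moments, and take $r=\psi_1$. Lemma 4.1 gives $\mathcal L[R]=V_{11}\mathcal L[\dot\phi]$ for almost every triple. The left side is bounded in $s$, while $\mathcal L[\dot\phi]$ is $s$ times a finite sum of exponentials with real frequencies. Since $\dot\phi/\phi=i(1-b)t+\gamma ut^2+O(t^3)$,

$$\mathcal L[\dot\phi]=-\gamma s^2(u_2-u_1)(u_3-u_1)(u_3-u_2)+O(s^3)\qquad(s\to0).$$

So $\mathcal L[\dot\phi]$ is not identically zero, and is therefore unbounded, whenever the $u_i$ are distinct. This event has positive probability, and hence $V_{11}=0$.

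Now approximate the two-point laws by normal mixtures with the same means and variances. These satisfy (D1) and lie in a common $\mathcal P_L$. By Theorem 3.1(ii), $V_{11}\to0$ along them. ∎

**Remark.** Under (D1) or (D2), consider any square integrable influence function $\sum_{j=1}^2w_j(X_0)(X_1^j-M_j)$ for which $\sum_jE[w_j\nabla_\theta M_j^\top]$ is the identity matrix. By Lemma 4.3 its covariance with $\psi$ is $V$, so its covariance matrix is at least $V$. This covers the sample mean and the least squares and quasi-likelihood estimators.

Under (D1) alone we have identified $v$ with the upper semicontinuous envelope of $\mathcal B$. We have not proved $\mathcal B(P)=v(P)$ at every such $P$. Nor do we claim a lower bound outside (D1) and (D2), for instance when $|A|\le1$ almost surely.

## 5. Sequential Interval Estimation

We now seek an interval of width $2d$ for $\vartheta$ with coverage probability $1-\alpha$. If $v$ were known, Theorem 3.1 would suggest $z_\alpha^2v/d^2$ observations. For $d<1/e$ put

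$$\lambda=1/\log(1/d),\qquad\hat v_n=\lambda+\min\{\mathbf c^\top\hat V_{n,\lambda}\mathbf c,\ 1/\lambda\}.$$

We inspect the data at the times $n_j=\lceil e^{\sqrt j}\rceil$, $j\ge1$, and define

$$N_d=\min\{n_j:\ n_j\ge z_\alpha^2d^{-2}\hat v_{n_j}\},\qquad I_d=\big[\mathbf c^\top\hat\theta_{N_d,\lambda}-d,\ \mathbf c^\top\hat\theta_{N_d,\lambda}+d\big].$$

The next theorem describes this procedure and compares it with all others.

**Theorem 5.1:** Let $P\in\mathcal P_L$. As $d\to0$,

i. $d^2N_d\to z_\alpha^2v(P)$ almost surely, and $d^2EN_d\to z_\alpha^2v(P)$;

ii. $\liminf\inf_{P'\in\mathcal P_L}P'(\vartheta(P')\in I_d)\ge1-\alpha$, and $P(\vartheta\in I_d)\to1-\alpha$ if $v(P)>0$;

iii. $\displaystyle\lim_{\epsilon\to0}\limsup_{d\to0}\sup_{P'\in\mathcal U_\epsilon}d^2E_{P'}N_d=z_\alpha^2v(P)$.

iv. Suppose $P$ satisfies (D1) or (D2), $L$ is large enough and $\epsilon>0$. Let $N_d'$ be any stopping times and $I'_d$ any intervals of width $2d$ based on $X_0,\dots,X_{N_d'}$. If $\liminf\inf_{P'\in\mathcal U_\epsilon}P'(\vartheta(P')\in I_d')\ge1-\alpha$, then
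$$\liminf_{d\to0}\sup_{P'\in\mathcal U_\epsilon}d^2E_{P'}N'_d\ge z_\alpha^2v(P).$$

One more lemma is needed for the last part.

**Lemma 5.1:** Let $P_\tau$ be a regular path with $\mathbf c^\top\dot\theta=1$ and $E\ell^2=J$. Suppose that along a sequence $d\to0$, uniformly for $\tau$ in a neighbourhood of zero,

$$P_\tau(\vartheta(P_\tau)\in I'_d)\ge1-\alpha-o(1),\qquad d^2E_\tau N_d'\le M.$$

Then $M\ge z_\alpha^2/J$.

**Proof:** Put $\tau=dh$, and give $h$ the $N(0,\varsigma^2)$ prior conditioned on $|h|\le d^{-1/2}$. Fix $\Delta>0$ and an integer $K$. Let $k_j=\lceil j\Delta d^{-2}\rceil$, and let $j^*$ be the least $j\ge1$ with $N'_d\le k_j$. Under the joint law of $h$ and the data,

$$E(j^*\Delta)\le M+\Delta,\qquad P(j^*>K)\le M/(K\Delta).$$

By (4.2) and contiguity, for each $j\le K$ the posterior law of $h$ given $X_0,\dots,X_{k_j}$ is within expected total variation $o(1)$ of a normal law with variance $(Jj\Delta+\varsigma^{-2})^{-1}$. Also $(\vartheta(P_{dh})-\vartheta(P_0))/d\to h$, uniformly for bounded $h$.

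The event $\{j^*=j\}$, and the interval $I_d'$ on this event, are determined by $X_0,\dots,X_{k_j}$. A normal law with variance $1/x$ gives an interval of length two probability at most $\Psi(x)=2\Phi(\sqrt x)-1$. The function $\Psi$ is increasing and concave. Hence

$$\begin{aligned}1-\alpha&\le E\Psi(Jj^*\Delta+\varsigma^{-2})+P(j^*>K)+o(1)\\&\le\Psi\big(J(M+\Delta)+\varsigma^{-2}\big)+M/(K\Delta)+o(1).\end{aligned}$$

Let $d\to0$, then $K\to\infty$, and finally $\Delta\to0$ and $\varsigma\to\infty$. We get $\Psi(JM)\ge1-\alpha$, that is, $JM\ge z_\alpha^2$. ∎

**Proof of Theorem 5.1**

For small $d$, the definition of the rule gives

$$1/d\le z_\alpha^2\lambda d^{-2}\le N_d\le Cd^{-2}/\lambda.$$

In particular $\lambda\ge1/\log n$ at every time $n$ at which stopping is possible. Let $\mathcal E_d$ be the event that the bounds of Lemma 3.2 hold at all $n_j\ge1/d$. Uniformly on $\mathcal P_L$,

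$$P(\mathcal E_d^c)\le C\sum_{n_j\ge1/d}n_j^{-\eta}\le Cd^{\eta/2}.$$

By the Borel–Cantelli lemma, almost surely $\mathcal E_d$ holds for all small $d$.

Put $n^*=z_\alpha^2d^{-2}(v_\lambda+\lambda)$. We have $d^\eta=o(\lambda)$, $v_\lambda\le C$ and $n_{j+1}/n_j\to1$. So on $\mathcal E_d$, $N_d=n^*(1+o(1))$, where the $o(1)$ term has a nonrandom bound that is uniform on $\mathcal P_L$. The complement of $\mathcal E_d$ contributes at most $Cd^{\eta/2}/\lambda$ to $d^2EN_d$. Therefore

$$d^2EN_d=z_\alpha^2v_\lambda+o(1)\quad\text{uniformly on }\mathcal P_L.$$

Parts (i) and (iii) now follow from Theorem 3.1(ii).

For (ii), take any sequence of models in $\mathcal P_L$ and any sequence $d\to0$. Pass to a subsequence on which $v_\lambda/(v_\lambda+\lambda)\to w\in[0,1]$. Let $S_n=\sum_{t\le n}\mathbf c^\top\psi_\lambda(Z_t)$. By Doob's inequality,

$$S_{N_d}-S_{\lfloor n^*\rfloor}=o_P\big(\sqrt{n^*(v_\lambda+\lambda)}\big).$$

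Also $N_d^{-1/2-\eta}=o(d)$. Lemma 3.2 therefore gives

$$\frac{z_\alpha}{d}\big(\mathbf c^\top\hat\theta_{N_d,\lambda}-\vartheta\big)=\frac{S_{\lfloor n^*\rfloor}}{\sqrt{n^*(v_\lambda+\lambda)}}+o_P(1).$$

By (3.3), Lemma 3.2 and the central limit theorem for martingale arrays, the right side tends in law to $N(0,w)$. The limiting coverage is thus at least $1-\alpha$. For a fixed $P$ with $v>0$ we have $w=1$. This proves (ii).

For (iv) we may assume $v(P)>0$. Take a path from (∗) and rescale $\tau$ so that $\mathbf c^\top\dot\theta=1$. If $M$ exceeds the lower limit in (iv), then Lemma 5.1 applies along a suitable sequence $d\to0$ and gives $M\ge z_\alpha^2/J$. By (∗), $1/J$ can be taken above any number less than $v(P)$. This completes the proof. ∎

Thus, under (D1) or (D2), $z_\alpha^2v/d^2$ is the first order local minimax cost of an interval of width $2d$. For the mean, the Remark and Theorem 4.1(iv) show that this cost never exceeds the sample size (1.2), and that at every $\theta$ it can be an arbitrarily small fraction of it.
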